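# The degree of polynomial monotones needed to certify catalytic majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkouss, Maity, Nema and Strelchuk certify catalytic majorization of two $n$-dimensional probability vectors by one entropy inequality and finitely many comparisons of polynomial monotones. When the extreme entries of the vectors differ by a factor $e^\delta$, their polynomials have degree of order $n\log n/\delta$. We study how far this degree can be lowered. For every $n\ge4$ and every small $\delta$, we construct a pair with gap $\delta$ that admits no catalyst, yet passes the comparison for every monotone of degree at most $c\log n/\sqrt\delta$ in the entries and their inverses. For vectors whose entries lie within a fixed factor of $1/n$, we give a finite sufficient set of monotones of matching degree $O(\log n/\sqrt\delta)$. This set detects every such pair whose Rényi inequalities hold with margin $\delta$. The construction extends to energy-diagonal states within a fixed factor of an arbitrary Gibbs state.

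## I. Introduction

An irreversible process orders physical states, and we recognize the order through monotones, which are quantities that the process can change in only one direction. For pure bipartite states under local operations and classical communication (LOCC), the order is majorization of the Schmidt coefficients [1]. It grows when the parties may borrow a catalyst and return it intact [2]. The resulting relation, called trumping, is characterized by a continuum of Rényi inequalities [3, 4]. The same inequalities, taken relative to a Gibbs state, are the second laws of quantum thermodynamics [5].

Elkouss, Maity, Nema and Strelchuk [6] showed that finitely many inequalities can imply this whole continuum. They combine the symmetric polynomials of Klemeš [7] with a cutoff on the Rényi order due to Mitra and Ok [8]. Their polynomials have degree about $n\log n/\delta$, where $\delta$ is the logarithmic gap between the extreme entries of the two vectors. The degree is a natural measure of cost, because a symmetric polynomial of degree $d$ in a spectrum is the expectation of an observable on $d$ copies of the state. We ask how much of this cost is unavoidable.

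Earlier impossibility theorems concern the number of monotones in a complete characterization [9, 10]. They place no limit on the degree of a sufficient criterion. Polynomial monotones and polynomial conversion criteria are also studied in [11, 12]. We know of no previous lower bound on the degree needed to certify trumping, and of no improvement on the degree in [6].

In this work we prove that degree $\Omega(\log n/\sqrt\delta)$ is necessary for $n\ge4$ and small $\delta$, however many polynomial monotones are compared (Theorem 1). We attain this order for vectors whose entries lie within a fixed factor of the uniform vector (Theorem 2). On such vectors the degree in [6] can therefore be divided by a factor of order $n/\sqrt\delta$, and by no more. The upper bound also applies to thermal operations, where it needs no rational approximation of the Gibbs weights.

Two classical ideas lie behind the proofs. Passing from $\log n/\delta$ to $\log n/\sqrt\delta$ is Chebyshev acceleration, familiar from the approximation of monomials [13] and from the Lanczos method [14]. Restricting a symmetric polynomial to a line and applying Markov's inequality is standard in the polynomial method [15]. Here the lower bound must also handle monotones with no prescribed normalization, and the upper bound must reach an exact conclusion from approximations that remain monotone.

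## II. Catalytic majorization and polynomial monotones

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. The vectors $x,y$ are probability vectors with $n$ positive entries. We write $x\prec y$ if, for each $j$, the $j$ largest entries of $x$ sum to at most the $j$ largest entries of $y$. We write $x\prec_Ty$ if $x\otimes z\prec y\otimes z$ for some finite probability vector $z$.

Fix a positive probability vector $g$. It is uniform unless stated otherwise. Let
$$D_p(x\|g)=\frac1{p-1}\log\sum_ix_i^pg_i^{1-p},$$
extended by continuity to $p=1,\infty$. For $p\in[\frac12,\infty]$ put
$$\Delta_p=\min\{D_p(y\|g)-D_p(x\|g),\ D_p(g\|y)-D_p(g\|x)\}.$$
We call $\min_p\Delta_p$ the *margin* of the pair and $\Delta_\infty$ its *edge gap*. For uniform $g$,
$$\Delta_\infty=\min\{\log(y_{\max}/x_{\max}),\ \log(x_{\min}/y_{\min})\}.$$

**Fact 1** (Klimesh [3], Turgut [4]). *Let $g$ be uniform, and suppose $x$ is not a permutation of $y$. Then $x\prec_Ty$ if and only if $\Delta_p>0$ for all $p\in[\frac12,\infty)$.*

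Let $\mathcal S_\kappa$ be the set of probability vectors with $\kappa^{-1}\le x_i/g_i\le\kappa$ for all $i$.

**Definition 1.** A *polynomial monotone* of degree at most $d$ on $\mathcal S_\kappa$ is a real linear combination $P$ of monomials $\prod_ix_i^{\alpha_i}$, with $\alpha_i\in\mathbb Z$ and $\sum_i|\alpha_i|\le d$, such that $P(x)\le P(y)$ whenever $x\prec y$ in $\mathcal S_\kappa$.

**Definition 2.** A pair *passes* a family $\mathcal F$ if $P(x)\le P(y)$ for all $P\in\mathcal F$. The family is *$\delta$-sufficient* on $\mathcal S_\kappa$ if every pair in $\mathcal S_\kappa$ that passes it and has edge gap at least $\delta$ satisfies $x\prec_Ty$.

Monotonicity says exactly that the test never rejects a transition that needs no catalyst.

The criterion of [6, Theorem 1] uses monotones of this kind. Let $F_{k,r}(x)$ be the coefficient of $t^k$ in $\prod_i\sum_{j=0}^r(tx_i)^j/j!$, and put
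$$\bar r=\Big\lfloor1+\frac{\log n}{\log(y_{\max}/x_{\max})}\Big\rfloor,\qquad \bar s=\Big\lfloor1+\frac{\log n}{\log(x_{\min}/y_{\min})}\Big\rfloor .$$
The criterion compares $-F_{k,\bar r}(x)$ for $\bar r<k\le n\bar r$, and $F_{k,1}(x^{-\bar s})$ for $1\le k\le n$. (We omit $F_{\bar r,\bar r}$, which is constant.) The first functions are monotones by [7, Sec. 4], and the second because they are symmetric and convex. At edge gap $\delta$ the largest degree is $n\lfloor1+\log n/\delta\rfloor$. The criterion requires strict comparisons and also $H_1(x)>H_1(y)$, where $H_1$ is the Shannon entropy. Our lower bound allows for both requirements.

## III. A lower bound on the degree for trumping of state vectors

We first show, on three levels, that a monotone of low degree cannot notice a slight decrease of the largest entry. We then repeat the three levels many times, so that the decrease violates a Rényi inequality even when one further entry creates an edge gap.

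**Fact 2** (Markov, Chebyshev; see [16]). *Let $\Phi$ be a real polynomial of degree at most $j$, with $|\Phi|\le R$ on an interval of length $\ell$. Then $|\Phi'|\le2j^2R/\ell$ on the interval, and $|\Phi|\le R\exp(2j\sqrt{s/\ell})$ at real points within distance $s$ of it.*

**Lemma 1.** *Let $\psi(t)=\sum_{|j|\le d}a_jt^j$ have real coefficients. Suppose $|\psi|\le R$ on $[t_0,t_0+4]$, where $16\le t_0\le18$, and let $0\le\eta\le8$. Then:*

1. *$|\psi(t_0-\eta)|\le Re^{4d\sqrt\eta}$.*
2. *If $d^2\eta\le1$ and $\psi(t_0)\ge330\,d^2\eta R$, then $\psi(t_0-\eta)\ge0$.*

*Proof.* The polynomial $\Phi(\sigma)=\sigma^d\psi(t_0/\sigma)$ has degree at most $2d$ and is bounded by $R$ on $[5/6,1]$. The point $\sigma_1=t_0/(t_0-\eta)$ lies in $[1,1+\eta/8]$. Fact 2 bounds $|\Phi|$ by $Re^{4d\sqrt\eta}$ on $[5/6,\sigma_1]$, which gives the first claim. If $d^2\eta\le1$, Markov's inequality on that interval gives $|\Phi'|\le48e^4d^2R$. Hence $\Phi(\sigma_1)\ge\psi(t_0)-6e^4d^2\eta R$, and $6e^4<330$. ∎

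Let $\mathcal T$ be the set of triples in $[0.9,4.1]^3$ with sum $9$, and put $a=(4,\frac52,\frac52)$. For triples with equal sums, $v\prec v'$ means $\max v\le\max v'$ and $\min v\ge\min v'$.

**Lemma 2.** *Let $k\ge1$ be real, and suppose $W=k^2/d^2\le1/10$. Put $\epsilon=e^{-28k}/d^2$. There is a triple $v\in\mathcal T$ with*
$$1<v_3<1+W,\qquad 4-W<v_2<4-W/2<v_1<4-\epsilon/3,$$
*such that $f(v)\ge f(a)$ for every symmetric Laurent polynomial $f$ that has all exponents in $[-d,d]$ and is nondecreasing for $\prec$ on $\mathcal T$.*

*Proof.* Let $e_1,e_2,e_3$ be the elementary symmetric polynomials. The symmetric polynomial $e_3^df$ has degree at most $2d$ in each variable, so it has total degree at most $2d$ in $e_1,e_2,e_3$. Thus, when $e_1=9$ and $e_2$ is an affine function of $t=e_3$, the function $f-f(a)$ has the form required in Lemma 1. We use two such lines through the triple $(4,4-W,1+W)$. At this triple
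$$e_3=t_0:=16+12W-4W^2,\qquad f-f(a)=:R_0\ge0.$$

The first line contains the triples $(4,s,5-s)$. As $s$ goes from $5/2$ to $4-W$, they increase in the majorization order and $e_3$ covers $[t_0,25]$. So $0\le f-f(a)\le R_0$ there. At $a'=(4,4+W,1-W)$ we have $e_3=t_0-24W$. Lemma 1 gives
$$f(a')-f(a)\le R:=R_0e^{20k}.$$

The second line consists of the root triples of
$$C_\tau(z)=(z-4)(z-4+W)(z-1-W)+\tau(z-4-W).$$
On it, $e_3=t_0+\tau(4+W)$. For $0<\tau\le1$, the signs of $C_\tau$ at $1+W,\,2,\,4,\,4+W$ are $-,+,-,+$. The roots are therefore real and lie between $a$ and $a'$ in the majorization order. It follows that $0\le f-f(a)\le R$ for $e_3\in[t_0,t_0+4]$ on this line.

Let $v$ be the root triple of $C_{-\epsilon}$. Since $\epsilon\le W/10$, the signs of $C_{-\epsilon}$ at
$$1,\quad1+W,\quad4-W,\quad4-W/2,\quad4-\epsilon/3$$
are $-,+,+,-,+$. This locates the roots as stated. Finally, $\eta=\epsilon(4+W)$ satisfies $d^2\eta\le1$ and
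$$330\,d^2\eta R\le1650\,e^{-8k}R_0\le R_0.$$
The second part of Lemma 1 gives $f(v)\ge f(a)$. ∎

**Theorem 1.** *There are absolute constants $c,\delta_0>0$ with the following property. For uniform $g$, every $n\ge4$ and every $0<\delta\le\delta_0$, there are $x,y\in\mathcal S_4$ with edge gap $\delta$ and $H_1(x)>H_1(y)$ such that:*

1. *$P(x)<P(y)$ for every nonconstant polynomial monotone $P$ on $\mathcal S_4$ of degree at most $c\log n/\sqrt\delta$.*
2. *$\sum_ix_i^p>\sum_iy_i^p$ for some $p>1$. In particular, $x$ is neither trumped by $y$ nor a limit of vectors trumped by $y$.*

*Proof.* Write $n=1+3M+j$ with $j\in\{0,1,2\}$, and put $k=\max\{1,\frac1{58}\log M\}$. Since $Me^{-29k}\ge e^{-29}\sqrt M$, we can fix $c>0$ so that
$$k\log(1+Me^{-29k})\ge240\,c^2\log^2n\qquad\text{for all }n\ge4.\tag{1}$$
Let $d=\lfloor c\log n/\sqrt\delta\rfloor$. As $k\le\log n$, a small absolute $\delta_0$ ensures that $d\ge1$, that $W=k^2/d^2\le1/10$, and that $h:=4(e^\delta-1)\le1/10$.

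For $w\in\mathcal T$ define
$$[w]=\frac1{3n+1}\big(4,\underbrace{w,\dots,w}_{M},\underbrace{3,\dots,3}_{j}\big)\in\mathcal S_4.$$
Take $v$ from Lemma 2 and put $x=[a]$. Obtain $y$ from $[v]$ by moving mass $h/(3n+1)$ from one smallest entry to the first entry. Then $y\in\mathcal S_4$, $y_{\max}/x_{\max}=e^\delta$ and $x_{\min}/y_{\min}>2$, so the edge gap is $\delta$.

We have $(3.9,3.9,1.2)\prec v$. The sum $\sum_iw_i\log w_i$ exceeds $10.8$ at this triple and is below $10.2$ at $a$. Hence $H_1(x)>H_1([v])\ge H_1(y)$.

For the first claim, note that a monotone is invariant under permutations on $\mathcal S_4$. We may therefore symmetrize $P$ without changing its values there or raising its degree. Lemma 2 applies to $f(w)=P([w])$ and gives
$$P(x)\le P([v])\le P(y).$$
Every proper partial sum of the sorted vector $y$ strictly exceeds that of $[v]$. So $\{z:[v]\prec z\prec y\}$ has interior points in the simplex. If $P([v])=P(y)$, then $P$ is constant on this set, and hence on $\mathcal S_4$ by analyticity. This proves the first claim.

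For the second claim take $p=240\,d^2/k$. Then $pW/8=30k$ and $20e^{-29k}\le p\epsilon/12\le1$. Therefore
$$\begin{aligned}\Big(\frac{3n+1}4\Big)^p\sum_i(x_i^p-y_i^p)&\ge M\big(1-e^{-p\epsilon/12}-e^{-pW/8}\big)-(e^{p\delta}-1)\\&\ge9Me^{-29k}-(e^{p\delta}-1).\end{aligned}$$
By (1), $e^{p\delta}-1\le Me^{-29k}$, so the right side is positive. ∎

Taking $M=1$ and $j=n-4$ in the same proof gives a pair that passes every polynomial monotone whose individual exponents lie in $[-c/\sqrt\delta,c/\sqrt\delta]$, whatever its total degree.

## IV. Conditions of matching degree for trumping and the second laws

We now allow any positive reference vector $g$, so that one construction serves for both LOCC and thermal operations.

**Theorem 2.** *Let $n\ge2$, $\gamma=\min_ig_i$, $\kappa\ge2$ and $0<\delta\le1$. There is a family $\mathcal F$ of at most $(\kappa/(\gamma\delta))^C$ functions, each a polynomial in the $x_i$ or in the $1/x_i$, of degree at most*
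$$C\left(\frac{\log(1/\gamma)}{\sqrt\delta}+\kappa\log\frac\kappa{\gamma\delta}\right),$$
*such that the following hold for all $x,y\in\mathcal S_\kappa$.*

1. *If $x=Gy$ for a stochastic matrix $G$ with $Gg=g$, the pair passes $\mathcal F$.*
2. *If the pair has margin at least $\delta$, it passes $\mathcal F$.*
3. *If the pair passes $\mathcal F$ and has edge gap at least $\delta$, then $\Delta_p>0$ for all $p\in[\frac12,\infty]$.*

The proof is in the Appendix, and we outline it here. The members of $\mathcal F$ have the form $\sum_ig_i\phi(x_i/g_i)$ or $\sum_ix_i\phi(g_i/x_i)$. Orders above roughly $\log(2/\gamma)/\delta$ follow from the edge gap, as in [6, 8]. For a lower order $p$, we take $\phi''$ to be a sum of three terms. The first approximates $u^{p-2}$. The second is negative and uses the edge gap to turn an approximate inequality into a strict one. The third absorbs the errors, including those outside the interval of approximation.

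**Corollary 1.** *Let $g$ be uniform and fix $\kappa\ge4$. For all $n\ge4$ and $0<\delta\le\delta_0$, the least degree of a $\delta$-sufficient family of polynomial monotones on $\mathcal S_\kappa$ lies between $c\log n/\sqrt\delta$ and $C_\kappa\log n/\sqrt\delta$. A finite family attains the upper bound.*

*Proof.* Theorem 1 gives the lower bound. In Theorem 2, property 1 says that the members of $\mathcal F$ are monotones. Property 3 and Fact 1 give sufficiency. ∎

By continuity of $\Delta_p$ on $[\frac12,\infty]$, a trumping pair with positive entries and positive edge gap has positive margin. Theorem 2 therefore certifies every such pair for suitable $\kappa$ and $\delta$.

**Corollary 2.** *Let $g$ be a Gibbs vector, with rational or irrational entries. Suppose two energy-diagonal states have populations $x,y\in\mathcal S_\kappa$, have edge gap at least $\delta$, and pass $\mathcal F$. Then catalytic thermal operations take $y$ to $x$ with arbitrary accuracy.*

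*Proof.* By [5, Theorem 18], it suffices that no generalized free energy of real order is larger at $x$ than at $y$. Up to an additive constant, the free energy of order $p$ is a nonnegative multiple of $D_p(\cdot\|g)$ for $p\ge\frac12$, and of $D_{1-p}(g\|\cdot)$ for $p<\frac12$. Property 3 gives these inequalities. ∎

## V. Examples

*A four-dimensional obstruction with explicit constants.* The constant in Theorem 1 is very small. For ordinary polynomials and $n=4$, a direct argument does better. Let $d\ge1$, $h=1/(150d^2)$, $\eta=6h$, and
$$x=\tfrac1{13}(4-h,\,4-h,\,\tfrac52+h,\,\tfrac52+h),\qquad y=\tfrac1{13}(4,\,4-\eta,\,4-\eta,\,1+2\eta).$$
The edge gap is at least $1/(600d^2)$. The Rényi inequality of order $p=1/h$ fails, because
$$2(1-h/4)^p\ge\tfrac32>1+2e^{-3/2}\ge1+2(1-\eta/4)^p .$$

Nevertheless, every monotone $P$ on $\mathcal S_4$ of degree at most $d$ with nonnegative exponents has $P(x)\le P(y)$. To see this, symmetrize $P$ and let $v_\tau$ be the roots of
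$$(z-4+\eta)^2(z-1-2\eta)+\tau(z-4-\eta^2/3).$$
Then $\psi(\tau)=P((4,v_\tau)/13)-P(x)$ is a real polynomial of degree at most $d/2$, even where the roots are complex. One checks that $v_{-72h}=(4+\eta,4+\eta,1-2\eta)$.

For $\tau\in[75h,1]$, the cubic has signs $-,+,-,+$ at $1+2\eta,\,2,\,4-h,\,4+\eta^2/3$. Hence $13x\prec(4,v_\tau)\prec(4,v_{-72h})$, and $0\le\psi(\tau)\le R:=\psi(-72h)$. Let $R'$ be the maximum of $|\psi|$ on $[-72h,1]$. Markov's inequality gives $|\psi'|\le d^2R'/2$ there. Thus $R'\le R+147hd^2R'/2$, so $R'\le2R$ and $\psi(0)\ge R(1-72hd^2)\ge0$.

*A catalytic transition missed by the criterion of [6].* Take $n=21$ and, with superscripts denoting multiplicities,
$$x=\tfrac1{96}(8^{\times9},2^{\times12}),\qquad y=\tfrac1{96}(16^{\times2},4^{\times15},1^{\times4}).$$
With $z=2^p$,
$$96^p\sum_i(y_i^p-x_i^p)=(z-1)(z-2)(2z^2-3z+2).$$
The last factor is positive, the zeros at $p=0,1$ are simple, and the edge gap is $\log2$. So the margin is positive, and Theorem 2 certifies $x\prec_Ty$ with $\kappa=5$ and $\delta$ small. The criterion of [6] prescribes $\bar s=5$, but for every $s\ge5$,
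$$\frac{F_{12,1}(y^{-s})}{F_{12,1}(x^{-s})}\le\binom{21}{12}2^{-4s}<1,$$
which violates one of its conditions.

## VI. Discussion

For vectors within a fixed factor $\kappa\ge4$ of the uniform vector, and for $n\ge4$ and small $\delta$, the optimal degree of a sufficient set of polynomial monotones is $\Theta(\log n/\sqrt\delta)$. The lower bound applies equally to criteria on the whole simplex. It is a statement about polynomial monotones, and does not restrict tests that sort the entries or take real powers.

We have optimized only the degree. Our family has polynomially many members, more than the family in [6], and we do not claim that at a given $\delta$ it accepts every pair accepted there. Two questions remain open: the optimal degree near the boundary of the simplex, where the term containing $\kappa$ dominates our upper bound, and a matching lower bound for nonuniform Gibbs vectors.

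## Appendix: Proof of Theorem 2

### 1. Preliminary results

Put
$$L=\log(2/\gamma)>1,\qquad q=\lceil L/\delta\rceil,\qquad u_*=1+\delta,$$
and let $\chi$ be the indicator function of $[0,u_*]$.

We treat the two terms of $\Delta_p$ in parallel. For the first, let $K_x(u)=\sum_i(x_i-ug_i)_+$ and $D_p(x)=D_p(x\|g)$. For the second, let $K_x(u)=\sum_i(g_i-ux_i)_+$ and $D_p(x)=D_p(g\|x)$. Our monotones are
$$P_{w,\beta}(x)=\int_0^\infty w(u)K_x(\beta u)\,du,\qquad1\le\beta\le\kappa,$$
where $w$ is a polynomial. If $\phi''=w$ and $\phi(0)=\phi'(0)=0$, this equals $\beta\sum_ig_i\phi(x_i/(\beta g_i))$ in the first case and $\beta\sum_ix_i\phi(g_i/(\beta x_i))$ in the second. Its degree is at most $\deg w+2$.

On $\mathcal S_\kappa$, the difference $K_y-K_x$ vanishes outside $[1/\kappa,\kappa]$. It is nonnegative if $x=Gy$ with $G$ stochastic and $Gg=g$. Property 1 therefore holds as soon as $w\ge0$ on $J=[1/(\kappa\beta),\kappa/\beta]$. Taylor's formula also gives
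$$\int u^{p-2}(K_y-K_x)\,du=\frac1p\int_{D_p(x)}^{D_p(y)}e^{(p-1)t}\,dt.\tag{A1}$$

From now on, every pair has edge gap at least $\delta$. A *margin pair* is one with margin at least $\delta$. For a margin pair and $s\ge0$, direct integration gives
$$\int u^sK_x\le e^{-\delta(s+1)}\int u^sK_y.\tag{A2}$$
For a margin pair and every $s\ge-3/2$, we also have
$$\int u^s(K_y-K_x)\ge\frac\delta{4\kappa^3}\int u^s|K_y-K_x|.\tag{A3}$$
For $s\ge0$ this follows from (A2). For $s<0$, (A1) and $0\le D_p\le\log\kappa$ bound the left side below by $\delta/(2\sqrt\kappa)$, while the integral on the right is at most $\kappa^{5/2}$.

Now put $b=e^{D_\infty(y)}/\beta$. Replace $K_x(u),K_y(u)$ by $K_x(\beta u),K_y(\beta u)$, multiplied by $1/\beta$ in the first case and by $b$ in the second. This preserves (A2), (A3) and the sign of (A1). The definitions and the edge gap give
$$\gamma(b-u)_+\le K_y(u)\le(b-u)_+,\qquad0\le K_x(u)\le(b-e^\delta u)_+.\tag{A4}$$
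Write
$$\langle f\rangle=\int f\,(K_y-K_x)\,du,\qquad\|f\|_b=\int_0^b|f(u)|(b-u)\,du.$$
Then $|\langle f\rangle|\le\|f\|_b$, and $P_{w,\beta}(x)\le P_{w,\beta}(y)$ is equivalent to $\langle w\rangle\ge0$. For $s\ge0$ we have $\|u^s\|_b=b^{s+2}/((s+1)(s+2))$. From (A4) and (A2),
$$\langle u^s\rangle\ge(\gamma-e^{-\delta(s+1)})\|u^s\|_b\ge\tfrac\gamma2\|u^s\|_b\qquad(s\ge q),\tag{A5}$$
$$\langle u^s\rangle\ge\gamma(1-e^{-\delta(s+1)})\|u^s\|_b\qquad(s\ge0,\text{ margin pairs}).\tag{A6}$$

### 2. Interpolation at Chebyshev nodes

Let $m=\lceil AL/\sqrt\delta\rceil$, where $A$ is a large absolute constant that is chosen last. With $T_m$ the Chebyshev polynomial, put
$$\omega(u)=\left(\frac{T_m(2u-1)-1}{2m^2(u-1)}\right)^4.$$
This polynomial has degree $N=4(m-1)$. Its zeros $z_1,\dots,z_N$ lie in $[0,1)$, so it increases on $[1,\infty)$. At $u=\cos^2\vartheta$ it equals $(\sin m\vartheta/(m\sin\vartheta))^8$. Hence
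$$0\le\omega(u)\le\min\{1,(m^2(1-u))^{-4}\}\qquad(0\le u\le1).\tag{A7}$$

At $u=\cosh^2\vartheta$ with $\vartheta\ge0$, it is the eighth power of
$$\frac{\sinh m\vartheta}{m\sinh\vartheta}=\frac1m\sum_{j=0}^{m-1}e^{(m-1-2j)\vartheta}\in\big[\tfrac14e^{m\vartheta/4},\,e^{m\vartheta}\big].$$
For $u\ge1$ define $\nu(u)=m\sqrt{1-1/u}=m\tanh\vartheta$. Then
$$\omega(u)\ge4^{-8}e^{2\nu(u)},\qquad\text{and}\qquad\omega(u)\le e^{16\nu(u)}\ \text{ if }\nu(u)\le m/2.\tag{A8}$$
In particular,
$$\varepsilon:=\frac{u_*^q}{\omega(1+\delta/2)}\le4^8e^{1+L-AL}.\tag{A9}$$

Let $If$ be the polynomial of degree less than $N$ that interpolates $f$ at the zeros of $\omega$, with multiplicity.

**Lemma 3.** *Let $f$ be $u^s$ with real $s\ge N$, or a power series with nonnegative coefficients and radius of convergence greater than $u_*$. Suppose $f(u_*)\le u_*^q$. Then:*

1. *$|If-\chi f|\le\varepsilon\omega$ on $[0,\infty)$.*
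2. *$\langle If\rangle\ge-13\varepsilon\|\omega\|_b$ for every margin pair.*

*Proof.* On $[0,u_*]$, the derivatives of $f$ up to order $N$ are nonnegative and nondecreasing. The same holds for its divided differences. The error formula
$$f(u)-If(u)=f[z_1,\dots,z_N,u]\prod_j(u-z_j)$$
shows that $(f-If)/\omega$ is nonnegative and nondecreasing on $[0,u_*]$. Newton's form of $If$ shows that $If/\omega$ is nonnegative and nonincreasing on $[u_*,\infty)$. At $u_*$ these two ratios add up to $f(u_*)/\omega(u_*)\le\varepsilon$. This proves the first claim.

For the second, it suffices to show that $\langle\chi f\rangle\ge-12\varepsilon\|\omega\|_b$. If $b\le u_*$, this follows from (A6). Otherwise put $\ell=b-u_*$. For any $s\ge0$ we claim that
$$\langle\chi u^s\rangle\ge-6u_*^s\ell^2.$$
If $s\ell\le1$, use $\langle u^s\rangle\ge0$ and $\|(1-\chi)u^s\|_b\le e\,u_*^s\ell^2/2$. If $s\ell>1$, use
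$$\|\chi u^s\|_b\le u_*^s\,(2\ell/s+4/s^2).\tag{A10}$$
Summing over the terms of $f$ gives $\langle\chi f\rangle\ge-6f(u_*)\ell^2$. Since $\|\omega\|_b\ge\omega(u_*)\ell^2/2$, the claim follows. ∎

### 3. Absorbing the interpolation error

Beyond $u=1$, the polynomial $\omega^2$ is locally close to a power of $u$. Margin pairs therefore pass the comparison that it defines.

**Lemma 4.** *For every sufficiently large absolute constant $B$ and every $A\ge B$, each margin pair with $b>1$ and $\nu(b)\ge BL$ satisfies $\langle\omega^2\rangle\ge2\|\omega\|_b$.*

*Proof.* Write $\Omega=\omega^2$, $b=\cosh^2\vartheta$, $t=\tanh\vartheta$ and $\nu=mt\ge2$. The logarithmic slope of $\Omega$ at $b$ is
$$Q=\frac{b\,\Omega'(b)}{\Omega(b)}=\sum_j\frac2{1-z_j/b}=\frac8t\Big(m\coth m\vartheta-\frac1t\Big)\in\Big[\frac{4m}t,\frac{9m}t\Big].$$
For $u\ge1$, the second derivative of $\log\Omega$ with respect to $\log u$ is
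$$-2\sum_j\frac{z_j/u}{(1-z_j/u)^2}\le0.$$
If $be^{-t^2/4}\le u\le b$, then $1-z/u\ge\frac12(1-z/b)\ge t^2/2$ for all $z\in[0,1]$, as one checks at $z=0,1$. On this interval the second derivative is therefore at least $-4Q/t^2$. Put $\xi=Q\log(b/u)$. Since $Qt^2\ge4\nu$, Taylor's formula gives
$$\Omega(u)\le\Omega(b)e^{-\xi}\quad(1\le u\le b),\qquad\Omega(u)\ge\Omega(b)e^{-\xi-\xi^2/(2\nu)}\quad(0\le\xi\le\nu).$$

Let $Z=\int e^{-\xi}K_y$, and take expectations with respect to the density $e^{-\xi}K_y/Z$. By (A4),
$$Z\ge\frac{\gamma b^2}{(Q+1)(Q+2)}\ge\frac{c\gamma(b-1)^2}{\nu^2},\qquad\mathbb E\,e^{\xi/2}\le\frac4\gamma.$$
Thus $\mathbb E\,\xi^2\le CL^2$. For large $B$, the event $\xi\le\nu$ has probability at least $1-CL^2/\nu^2\ge\frac12$. Put $\alpha=L^2/\nu$. Jensen's inequality, conditioned on this event, yields an absolute constant $C_1$ such that
$$\int\Omega K_y\ge\Omega(b)Z\,(1-CL^2/\nu^2)\,e^{-C\alpha}\ge\Omega(b)Ze^{-C_1\alpha}.$$
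On the other hand, (A2) and the bound $\Omega\le\omega$ on $[0,1]$ give
$$\int\Omega K_x\le\Omega(b)Ze^{-\delta Q}+\|\omega\|_b.$$
Take $B^2\ge C_1+1$. Then $\delta Q\ge4A^2\alpha\ge(C_1+1)\alpha$ and $1/\nu\le\alpha\le\nu/B^2$. Hence
$$\langle\Omega\rangle+\|\omega\|_b\ge\Omega(b)Z\,\alpha e^{-(C_1+1)\alpha}\ge c\gamma\,\omega(b)^2(b-1)^2\nu^{-3}e^{-\nu}.$$
By (A7) and $m^2(b-1)\ge1$, we have $\|\omega\|_b\le C\omega(b)(b-1)^2$. With (A8), the right side is therefore at least $ce^{\nu-L}\nu^{-3}\|\omega\|_b$. This exceeds $3\|\omega\|_b$ when $B$ is large. ∎

Fix such a $B$, large enough that also $4^{-8}e^{2B}\ge2$.

**Lemma 5.** *There is $\Lambda\le e^{CL}$, with $C$ independent of $A$, such that for all large $A$ some polynomial $\Gamma$ of degree $2N$ has the following properties:*

1. *$\Gamma\ge\omega$ on $[0,\infty)$.*
2. *$\langle\Gamma\rangle\ge\|\omega\|_b$ for every margin pair.*
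3. *$\|\Gamma\|_b\le\Lambda\delta^2$ whenever $b\le1$.*

*Proof.* Define $u_1$ by $\nu(u_1)=BL$. For $A\ge2B$ we have $u_1\le u_*$, and (A8) gives $2\le\omega(u_1)\le e^{16BL}$. On $[0,u_*]$ put
$$\rho(u)=\Big(\frac\delta{1+2\delta-u}\Big)^3,\qquad\sigma=\rho^{4/3}\le\rho\le1.$$
By (A7), $\omega\le81\sigma$ on $[0,1]$. Also $\sigma\ge1/16$ on $[1,u_1]$. Hence $\omega^2+2\omega\le e^{CL}\sigma$ on $[0,u_1]$.

Consider a margin pair with $b\le u_*$, and put $\tau=b/(1+2\delta)$, so that $1-\tau\ge\delta/3$. Applying (A6) to each term of the power series of $\rho$ gives
$$\langle\rho\rangle\ge\frac{\gamma\delta^3}{2(1+2\delta)}\cdot\frac{\tau^2(1-e^{-\delta})}{(1-\tau)(1-\tau e^{-\delta})}\ge\frac{c\gamma\delta^4b^2}{(1+2\delta-b)^2}.$$
Direct integration, separately for $b\le\frac12$ and $b\ge\frac12$, gives $\|\sigma\|_b\le2\delta^4b^2/(1+2\delta-b)^2$. So $\langle\rho\rangle\ge c_1\gamma\|\sigma\|_b$ for an absolute $c_1\in(0,1]$.

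Choose $\Lambda=e^{CL}$ so that $c_1\gamma\Lambda\sigma\ge\omega^2+2\omega$ on $[0,u_1]$, and set
$$\Gamma=\omega^2+\Lambda\,I\rho.$$
By (A9), $13\Lambda\varepsilon\le1$ for large $A$. Lemma 3 then gives
$$|\Gamma-\omega^2-\Lambda\chi\rho|\le\omega.\tag{A11}$$
The first property follows, since $\Lambda\rho\ge2\omega$ on $[0,u_1]$ and $\omega^2\ge2\omega$ beyond $u_1$.

For the second, if $b\le u_1$ then $\langle\Gamma\rangle\ge\Lambda\langle\rho\rangle-\|\omega^2+\omega\|_b\ge\|\omega\|_b$. If $b>u_1$, Lemmas 3 and 4 give $\langle\Gamma\rangle\ge2\|\omega\|_b-\|\omega\|_b$.

For the third, (A11) gives $\Gamma\le2\Lambda\rho$ on $[0,1]$, and $\int_0^1\rho(u)(1-u)\,du\le\delta^2/4$. ∎

We next subtract a small multiple of the order that the edge gap already controls. Define
$$\eta=\frac\gamma{2u_*^q},\qquad\mu=\frac{\eta\gamma}{500q^2},\qquad\Pi=62\varepsilon\,\Gamma-\eta\,I(u^q).$$

**Lemma 6.** *For a sufficiently large absolute constant $A$:*

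1. *$\Pi\ge\varepsilon\omega-\eta\chi u^q$ on $[0,\infty)$.*
2. *Every margin pair satisfies $\langle\Pi\rangle\ge13\varepsilon\|\omega\|_b-\eta\langle u^q\rangle\mathbf 1_{\{b\le u_*\}}$.*
3. *Every pair with $e^{-1/q}\le b\le1$ satisfies $\langle\Pi\rangle+\varepsilon\|\omega\|_b\le-\mu$.*

*Proof.* Lemmas 3 and 5 give the first claim. For margin pairs they also give
$$\langle\Pi\rangle\ge61\varepsilon\|\omega\|_b-\eta\langle\chi u^q\rangle.$$
This is enough when $b\le u_*$. When $b>u_*$, we have $1/q\le\delta\le b-1$ and $\|\omega\|_b\ge\omega(1+\delta/2)(b-1)^2/8$. So (A10) gives
$$\|\chi u^q\|_b\le6u_*^q(b-1)^2\le48\varepsilon\|\omega\|_b,$$
which proves the second claim.

For the third, (A5) gives $\eta\langle u^q\rangle\ge2\mu$. Hence
$$\langle\Pi\rangle+\varepsilon\|\omega\|_b\le64\varepsilon\Lambda\delta^2-2\mu.$$
We have $\mu\ge e^{-CL}\delta^2$ with $C$ independent of $A$. By (A9), the right side is at most $-\mu$ for large $A$. ∎

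This fixes $A$. Call $\beta$ *matched* to a pair if $e^{-1/q}\le b\le1$. For each $s=p-2\in[-3/2,q]$ we now define a polynomial $w_s$. We shall use that $\eta\chi u^q\le u^s$ for all such $s$.

### 4. The range $N\le s\le q$

If this range is nonempty, put $w_s=I(u^s)+\Pi$. By Lemmas 3 and 6,
$$w_s\ge\chi\,(u^s-\eta u^q)\ge0\qquad\text{on }[0,\infty).$$
The same lemmas give $\langle w_s\rangle\ge0$ for margin pairs with $b>u_*$. For margin pairs with $b\le u_*$, they give $\langle w_s\rangle\ge\langle u^s\rangle-\eta\|u^q\|_b$. The function $(1-e^{-\delta(s+1)})/((s+1)(s+2))$ decreases in $s$, so (A6) yields
$$\langle u^s\rangle\ge\frac{\gamma\,b^{s+2}}{2(q+1)(q+2)}\ge\eta\|u^q\|_b.$$
Thus every margin pair has $\langle w_s\rangle\ge0$.

Conversely, suppose that $\beta$ is matched and $\langle w_s\rangle\ge0$. Then
$$\langle u^s\rangle\ge-\langle\Pi\rangle-\varepsilon\|\omega\|_b\ge\mu.\tag{A12}$$

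### 5. The range $-3/2\le s<N$, $s\le q$

Put $\lambda=\delta/(8\kappa^3)$ and $\zeta=\lambda\mu/(2\kappa^3)\le\lambda$.

**Fact 3** (Bernstein; [17, Theorem 8.2]). *Suppose a function is analytic and bounded by $R$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then its Chebyshev truncation of degree $j$ has error at most $2R\varrho^{-j}/(\varrho-1)$ on $[-1,1]$.*

Write $s=s_0+\theta$, with $s_0\in\{0,\dots,N\}$ and $\theta\in[-3/2,0]$. Apply Fact 3 to $u^\theta$ on $[1/\kappa,\kappa]$, using the ellipse through $1/(2\kappa)$. Here $\varrho\ge1+1/\kappa$ and $R\le(2\kappa)^{3/2}$, while $u^\theta\ge\kappa^{-3/2}$ on the interval. Multiplying by $u^{s_0}$ and rescaling by $\beta$ gives a polynomial $a_s$ with
$$|a_s-u^s|\le\zeta u^s\ \text{ on }J,\qquad\deg a_s\le N+C\kappa\log(\kappa/\zeta).$$

Put $w_s=a_s+\lambda\Pi$. Then $w_s\ge(1-\zeta-\lambda)u^s\ge0$ on $J$. For a margin pair, Lemma 6 and (A3) give
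$$\langle w_s\rangle\ge\langle u^s\rangle-(\zeta+\lambda)\int u^s|K_y-K_x|\ge0.$$

Conversely, suppose that $\beta$ is matched and $\langle w_s\rangle\ge0$. Then $|K_y-K_x|\le1$, and this difference is supported in $[\kappa^{-2},1]$, where $u^s\le\kappa^3$. Therefore
$$\langle u^s\rangle\ge\lambda\mu-\zeta\kappa^3=\lambda\mu/2.\tag{A13}$$

### 6. The finite family

Let $\mathcal F$ consist of the functions $P_{w_s,\beta}$ of both kinds. Here $\beta=\kappa e^{-j/q}$ for integers $0\le j\le q\log\kappa$, and $s$ runs over a grid of $O(q/\zeta)$ points in $[-3/2,q]$ that comes within $\zeta/2$ of every point of that interval. Since $q/\zeta\le(\kappa/(\gamma\delta))^C$ and $N\le CL/\sqrt\delta$, the size and degree are as stated. Properties 1 and 2 hold because each $w_s$ is nonnegative on $J$ and has $\langle w_s\rangle\ge0$ for margin pairs.

For property 3, take a pair that passes $\mathcal F$ and has edge gap at least $\delta$, and fix either kind of monotone. Since $1\le e^{D_\infty(y)}\le\kappa$, one of the values of $\beta$ is matched to the pair. By (A12) and (A13), $\langle u^s\rangle\ge\lambda\mu/2$ at every grid point. Moreover,
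$$\Big|\frac{d}{ds}\langle u^s\rangle\Big|\le\kappa^3\int_0^1|\log u|\,du=\kappa^3.$$
Hence $\langle u^s\rangle\ge\lambda\mu/4>0$ throughout $[-3/2,q]$. For $s\ge q$, positivity follows from (A5). By (A1), $D_p(y)>D_p(x)$ for every finite $p\ge\frac12$, and the edge gap covers $p=\infty$. This holds for both kinds, so $\Delta_p>0$ on $[\frac12,\infty]$. ∎
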